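\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\hfill $\Box$}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1.} }

\title{Price of Agnosticism in Pricing for Crowdsourcing:\\
A Short Proof under Bounded Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a requester with additive utility who hires from $n$ workers by posting quality-based prices under a budget $B=\Theta(n)$. The Price of Agnosticism theorem of Shin, Choi, Yi and Ok states that a single common pricing with budget $O(B)$ earns a $1-O(e^{-n^{1/6}})$ fraction of the optimal personalized utility. Their proof uses four lemmas, and it assumes along the way that their linear pricing makes bounded payments. Under the same assumption, we prove the theorem for the same pricing, with no loss of utility, from one chain of inequalities. For independent workers, a second short argument recovers their explicit budget factor up to $1+o(1)$. We also show that the payment bound cannot simply be dropped: under the stated assumption of bounded quality-to-cost ratio alone, the theorem is false.
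\end{abstract}

\section{Introduction}
\label{sec:intro}

A crowdsourcing requester typically announces how much a submission of each quality will be paid, and workers then choose whether to take part. She can do so in two ways: (i) by \emph{personalized pricing}, with a separate rule for each worker, or (ii) by \emph{common pricing}, with one rule for everyone. The second is easier to deploy, and the \emph{Price of Agnosticism} (PoA) measures what it costs. A common pricing is $(\delta,\gamma)$-approximate if, with budget $\gamma B$, it earns a $\delta$ fraction of the best personalized utility at budget $B$.

The main theorem of Shin, Choi, Yi and Ok \cite[Theorem~2]{SCYO} asserts that a $(1-O(e^{-n^{1/6}}),O(1))$-approximate common pricing exists when utility is additive, $B=\Theta(n)$, and quality-to-cost ratios are bounded above. Their pricing is linear in quality. In the proof of their Lemma~2, they also assume that it pays each worker at most a constant. We call this assumption \emph{bounded payments}.

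Our message is that the theorem needs no description of an optimal allocation. It is enough to write the payment to a worker as her cost plus her surplus. We make three contributions.

\smallskip
\begin{compactenum}[(a)]
\item {\bf Price of Agnosticism.}
With bounded payments and $B=\Theta(n)$, the linear pricing of \cite{SCYO} is $(1,O(1))$-approximate (see Theorem~\ref{thm:poa}). This is our short proof of their theorem. It takes a few lines, and it uses neither concentration nor independence.

\item {\bf Budget Factor.}
The proof in \cite{SCYO} aims at a specific budget factor $\mu$. For independent workers and payments of at most $\mu B/\sqrt n$, the same pricing is $(1-e^{-n^{1/6}},(1+o(1))\mu)$-approximate (see Theorem~\ref{thm:factor}). The term $o(1)$ is needed for this pricing (see Proposition~\ref{prop:slack}).

\item {\bf Role of Bounded Payments.}
The ratio bound and $B=\Theta(n)$ alone do not give even a $(1-o(1),O(1))$-approximation (see Proposition~\ref{prop:false}), so every proof must use some further hypothesis. For independent workers with bounded ratios, one alternative is that a constant slope attracts individually affordable workers of expected total cost at least $B$. A capped linear pricing is then $(1,O(1))$-approximate (see Theorem~\ref{thm:cap}).
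\end{compactenum}
\smallskip

Part (a) does not depend on (b) or (c). Section~\ref{sec:model} recalls the model and Section~\ref{sec:results} states the results. The Appendix contains complete proofs.

\subsection{Related Work}

\paragraph{Common pricing with bonus}
The only earlier proof we know is that of \cite{SCYO}. It passes to an ex-ante problem with randomized tie-breaking, and then to a fractional oracle. An exchange argument characterizes the oracle's optimum (their Lemma~3), and a separate calculation handles indifferent workers (Lemmas~1 and~4). Contention resolution then restores the ex-post budget (Lemma~2). We keep their model, their pricing and their factor $\mu$, and we use none of these lemmas.

\paragraph{Posted pricing with budget feasibility}
The route through an ex-ante relaxation comes from Balkanski and Hartline \cite{BH}, who build on the contention resolution schemes of Vondr\'ak, Chekuri and Zenklusen \cite{VCZ}. Eden et al.\ \cite{EGKT} recently extended it to other objectives. The bound in our Theorem~\ref{thm:factor} has the same shape as \cite[Theorem~13]{BH} and likewise rests on Chernoff's method. That analysis bounds the probability that each worker receives an offer. We avoid this step, because under linear pricing the amount spent determines the utility.

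\paragraph{Lagrange multipliers and prophet inequalities}
Our ingredients are classical. The main inequality is the Lagrangian sufficiency argument of Everett \cite{Everett}, familiar from the Neyman--Pearson lemma. Splitting value into payments and surplus, and asking whether the resource runs out, are standard in prophet inequalities \cite{FGL,DFKL,CDL}. The first-passage estimate in the proof of Theorem~\ref{thm:cap} follows an idea of Hoffmann-J{\o}rgensen \cite{HJ}. Our contribution is to show that these tools settle the PoA directly, and to clarify which hypotheses the theorem needs.

\section{Model and Problem Formulation}
\label{sec:model}

\subsection{System Model}

We follow \cite{SCYO}. Each worker $i\in\{1,\dots,n\}$ has a private profile $(s_i,c_i)\in\mathbb{R}_{\ge0}^2$, her quality and her cost, drawn from a known prior $f_i$. The two coordinates may be correlated. Independence across workers, which \cite{SCYO} uses in a Chernoff bound, is assumed only where stated. We write $v_+=\max\{v,0\}$.

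\paragraph{Personalized and common pricing}
A pricing policy $p=[p_i]$ assigns a nondecreasing function $p_i:\mathbb{R}_{\ge0}\to\mathbb{R}_{\ge0}$ to each worker. It is \emph{common} if all the $p_i$ coincide.

\paragraph{Worker behavior}
Workers arrive one by one. Worker $i$ is \emph{discarded} if the remaining budget is below her largest possible reward. Otherwise she is hired exactly when $p_i(s_i)\ge c_i$, and she is then paid $p_i(s_i)$. Let $x_i\in\{0,1\}$ indicate that she is hired. Since payments cover costs, every policy with budget $B>0$ satisfies
\begin{equation}
\label{eq:cost}
\sum_i c_ix_i\le B .
\end{equation}
This is the only property of personalized pricing that our theorems use. All three theorems hold for every arrival order.

\subsection{Problem Formulation}

Utility is additive throughout, so a policy $p$ with budget $B$ earns $U(B;p)=\E\sum_i s_ix_i$. The optimal personalized pricing problem is
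\[
\text{\bf OPP}(B):\qquad U^\star=\sup_{p=[p_i]}U(B;p).
\]

\begin{definition}[\cite{SCYO}]
For $0\le\delta\le1\le\gamma$, a common pricing $p$ is $(\delta,\gamma)$-approximate to $\mathrm{OPP}(B)$ if $U(\gamma B;p)\ge\delta\,U^\star$.
\end{definition}

\section{Main Results}
\label{sec:results}

We first describe the pricing and the assumptions. We then state the PoA theorem and examine its hypotheses.

\paragraph{Linear pricing}
For a slope $\alpha>0$, let $p_\alpha(s)=\alpha s$, and let $z_i=\one[c_i\le\alpha s_i]$ indicate that worker $i$ is willing to work at this price. We call $\alpha$ \emph{clearing} if
\begin{equation}
\label{eq:clear}
\E\sum_i c_iz_i\ge B .
\end{equation}
Two parameters describe $p_\alpha$:
\[
M=\max_i\ \operatorname{ess\,sup}\,\alpha s_i,
\qquad
\mu=1+\frac1B\,\E\sum_i(\alpha s_i-c_i)_+ .
\]
Thus $M$ is the largest possible reward, and $(\mu-1)B$ is the expected surplus of the willing workers. The pricing of \cite{SCYO} is $p_\alpha$ with the smallest clearing slope, and their factor $\mu_B$ equals $\mu$; we check this in Appendix~\ref{app:thm}. Our theorems allow any clearing slope.

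\paragraph{Reasonable workers and bounded payments}
The assumption stated in \cite{SCYO} is that workers are \emph{reasonable}, meaning that $s_i/c_i<C$ almost surely for a constant $C$. Their proof assumes in addition that their slope is finite and has $M=O(1)$, and that $\mu=O(1)$. We say that \emph{payments are bounded} if some clearing slope has $M=O(1)$.

\subsection{Price of Agnosticism and Budget Factor}

\paragraph{Price of Agnosticism}
The following result gives \cite[Theorem~2]{SCYO}, under the assumptions of its original proof, with the error term removed.

\begin{theorem}[Price of Agnosticism]
\label{thm:poa}
If $\alpha$ is clearing and $M<\infty$, then $p_\alpha$ is $(1,nM/B)$-approximate to $\mathrm{OPP}(B)$. In particular, if payments are bounded and $B=\Theta(n)$, there is a $(1,O(1))$-approximate common pricing.
\end{theorem}

The idea is to write $\alpha s_i$ as the cost $c_i$ plus the surplus $\alpha s_i-c_i$. No set of workers has more surplus than the willing ones. By \eqref{eq:cost} and \eqref{eq:clear}, no policy with budget $B$ hires more expected cost either. Hence the willing workers have expected total quality at least $U^\star$, and a budget of $nM$ hires all of them.

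\paragraph{Budget factor}
The factor $nM/B$ can be much larger than $\mu$. The next theorem shows that the simplification does not depend on this slack, or on $B=\Theta(n)$.

\begin{theorem}[Budget factor]
\label{thm:factor}
Suppose that workers are independent, $\alpha$ is clearing and $M<\infty$. Let $k=\mu B/M$ and $1/k\le\varepsilon\le2$. Then $p_\alpha$ is
$\bigl(1-e^{-\varepsilon^2k/4},\,(1+2\varepsilon)\mu\bigr)$-approximate to $\mathrm{OPP}(B)$. In particular, if $M\le\mu B/\sqrt n$, it is
$\bigl(1-e^{-n^{1/6}},\,(1+4n^{-1/6})\mu\bigr)$-approximate.
\end{theorem}

The condition $M\le\mu B/\sqrt n$ is exactly what the Chernoff step in \cite{SCYO} requires. It holds for large $n$ when $M=O(1)$ and $B=\Theta(n)$. Our proof observes that utility is spending divided by $\alpha$, so it does not matter who is turned away when the budget runs out.

Lemmas~1 and~2 of \cite{SCYO} together claim an exponentially small loss at budget exactly $\mu B$. Some extra budget is in fact needed, although this does not affect an $O(1)$ bound.

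\begin{proposition}
\label{prop:slack}
For every $n$ divisible by $4$ and $B=n/4$, there are independent reasonable workers and an arrival order such that the smallest clearing slope is $\alpha=1$, with $M=\mu=1$, and
$U(\mu B;p_\alpha)\le(1-\Omega(n^{-1/2}))\,U^\star$.
\end{proposition}

\subsection{Role of Bounded Payments}

\paragraph{Reasonable workers are not enough}
An upper bound on $s_i/c_i$ excludes very cheap workers, but it says nothing about expensive ones. For this reason, the PoA theorem fails if it is read with its stated assumptions only.

\begin{proposition}
\label{prop:false}
For every $n=2^m-1$, there are deterministic profiles with $s_i=1\le c_i$ and a budget $n\le B\le2n$ with the following property. For every arrival order and every $1\le\gamma\le m/4$, any $(\delta,\gamma)$-approximate common pricing has $\delta\le1-2^{-\lceil4\gamma\rceil}$.
\end{proposition}

\paragraph{Unbounded quality and capped pricing}
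In that example the smallest clearing slope is $\log_2(n+1)$. Suppose instead that a constant slope is clearing even when we count only workers of cost at most $B$. Then independent reasonable workers suffice, with no bound on quality and no relation between $B$ and $n$.

\begin{theorem}[Capped pricing]
\label{thm:cap}
Suppose that workers are independent, $s_i\le Cc_i$ almost surely, and $\alpha>0$ satisfies
\[
\E\sum_i c_i\,\one\bigl[c_i\le\min\{\alpha s_i,B\}\bigr]\ge B .
\]
Then the common pricing $p(s)=\min\{2\alpha s,B\}$ is $(1,\,2\alpha C+5)$-approximate to $\mathrm{OPP}(B)$.
\end{theorem}

For example, let reasonable workers be drawn independently from one fixed prior, possibly heavy-tailed, and let $B=bn$ for a constant $0<b<\E[c_1\one[s_1>0]]$. By monotone convergence, a single constant $\alpha$ satisfies the hypothesis for all large $n$.

\section{Conclusion}

With bounded payments and $B=\Theta(n)$, the PoA theorem follows by splitting payments into cost and surplus, and it holds with no loss of utility. For independent workers, one moment estimate brings the budget factor down to $(1+o(1))\mu$ at an exponentially small loss.

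\paragraph{Where the bonus matters}
In the setting of Theorem~\ref{thm:poa}, the flat price $M$ with budget $nM$ also hires every willing worker. So, with bounded payments and $B=\Theta(n)$, a constant budget factor needs no bonus. What the bonus improves in these guarantees is the constant, from $nM/B$ to about $\mu$.

\appendix

\section{Proof of Main Results}

\subsection{Proof of Theorems}
\label{app:thm}

\paragraph{Proof of Theorem~\ref{thm:poa}}
Let $x$ be the allocation of any policy with budget $B$. By the definition of $z_i$, we have $(\alpha s_i-c_i)x_i\le(\alpha s_i-c_i)z_i$. Using this together with \eqref{eq:cost}, and then \eqref{eq:clear}, we obtain
\begin{equation}
\label{eq:key}
\alpha\,\E\sum_i s_ix_i
\;\le\; B+\E\sum_i(\alpha s_i-c_i)z_i
\;\le\; \alpha\,\E\sum_i s_iz_i .
\end{equation}
Now run $p_\alpha$ with budget $nM$. At most $(n-1)M$ is spent before any arrival, so nobody is discarded. Hence $U(nM;p_\alpha)=\E\sum_i s_iz_i\ge U^\star$. \ep

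\paragraph{Proof of Theorem~\ref{thm:factor}}
Let $P=\sum_i\alpha s_iz_i$. The middle term of \eqref{eq:key} is $\mu B$, so $\alpha U^\star\le\mu B\le\E P$. Therefore $Y=kP/\E P$ is a sum of independent $[0,1]$-valued variables, with $\E Y=k$ and $MY\le P$.

Run $p_\alpha$ with budget $(1+2\varepsilon)\mu B\ge(1+\varepsilon)kM+M$, and let $U$ be its expected utility. If nobody is discarded, it spends $P$. Otherwise it spends more than $(1+\varepsilon)kM$. Since spending is $\alpha$ times utility,
\[
\alpha U\;\ge\;M\,\E\min\{Y,(1+\varepsilon)k\}
\;=\;M\bigl(k-\E(Y-(1+\varepsilon)k)_+\bigr).
\]
Put $t=\varepsilon/2\le1$. For $y\in[0,1]$ we have $e^{ty}\le1+(t+t^2)y$, so independence gives $\E e^{tY}\le e^{(t+t^2)k}$. As $v_+\le e^{tv}/(2t)$ for every real $v$,
\[
\E(Y-(1+\varepsilon)k)_+\;\le\;\frac{e^{(t^2-t\varepsilon)k}}{2t}
\;=\;\frac{e^{-\varepsilon^2k/4}}{\varepsilon}\;\le\;k\,e^{-\varepsilon^2k/4}.
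\]
Since $Mk=\mu B\ge\alpha U^\star$, we conclude that $U\ge(1-e^{-\varepsilon^2k/4})U^\star$. For the last claim, we have $k\ge\sqrt n$ and take $\varepsilon=2n^{-1/6}$. \ep

\paragraph{Observation on the parameters of \cite{SCYO}}
Let $h(a)=\E\sum_i c_i\one[c_i\le as_i]$. The slope used in \cite{SCYO} is $\alpha_B=\inf\{a\ge0:h(a)\ge B\}$. For reasonable workers $\alpha_B\ge1/C>0$, so a bound on the payments $\alpha_Bs_i$ also bounds the qualities. Dominated convergence then makes $h$ right-continuous. Hence $h(\alpha_B)\ge B$, and $\alpha_B$ is the smallest clearing slope.

Their factor is $\mu_B=\E\sum_i\alpha_Bs_iz_i'\big/\E\sum_i c_iz_i'$. Here $z_i'=z_i$ except on ties $\alpha_Bs_i=c_i$, where $z_i'$ is a fraction chosen to make the denominator $B$. Ties carry no surplus, so the numerator is $B+\E\sum_i(\alpha_Bs_i-c_i)_+$. Thus $\mu_B=\mu$.

\paragraph{Proof of Theorem~\ref{thm:cap}}
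Call worker $i$ \emph{cheap} if $c_i\le\min\{\alpha s_i,B\}$, and let $K$ be the total cost of the cheap workers, so that $B\le\E K\le nB$. Fix any policy with budget $B$ as a benchmark, and let $X$ be its realized utility. By \eqref{eq:cost}, $X\le CB$. Let $W$ be the realized utility of $p$ with budget $(2\alpha C+5)B$. We claim that, almost surely,
\begin{equation}
\label{eq:path}
\alpha(W-X)\;\ge\;\min\{(K-B)_+,\,2B\}-\tfrac12(B-K)_+ .
\end{equation}

If $p$ discards someone, it has spent more than $(2\alpha C+4)B$. It spends at most $2\alpha W$, so $\alpha W\ge\alpha X+2B$, which gives \eqref{eq:path}.

Otherwise $p$ hires everyone with $c_i\le\min\{2\alpha s_i,B\}$, including all cheap workers. Let $\kappa\le\min\{K,B\}$ be the total cost of the cheap workers hired by the benchmark. The other cheap workers have total quality at least $(K-\kappa)/\alpha$. The workers hired only by the benchmark have total cost at most $B-\kappa$. Each of them has $c_i\le B$ and declines $p$, so $2\alpha s_i<c_i$. Hence
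\[
\alpha(W-X)\;\ge\;(K-\kappa)-\tfrac12(B-\kappa).
\]
The right side decreases in $\kappa$, and substituting $\kappa=\min\{K,B\}$ gives \eqref{eq:path}.

The right side of \eqref{eq:path} is nondecreasing in $K$, so we may replace $K$ by $BZ$, where $Z=K/\E K$. This $Z$ is a sum of independent $[0,1]$-valued variables and has mean $1$. Writing $A=\E\min\{(Z-1)_+,2\}$, it remains to show that $\E(1-Z)_+\le2A$.

Add the terms of $Z$ in index order, and condition on the partial sums first exceeding $2$ at index $j$. The sum at that point is at most $3$. The later terms are independent of this event and have total mean at most $1$. Summing over $j$ gives $\E(Z-3)_+\le\mathbb{P}[Z>2]\le A$. Since $\E Z=1$,
\[
\E(1-Z)_+=\E(Z-1)_+=A+\E(Z-3)_+\le2A .
\]
Thus $\E W\ge\E X$. \ep

\subsection{Proof of Propositions}

\paragraph{Proof of Proposition~\ref{prop:slack}}
Let $n=4m$ and $B=m$, and let every cost be $1$. The first $2m$ arrivals independently have quality $0$ or $1$ with equal probability. The last $2m$ have quality $1/2$. Then the smallest clearing slope is $\alpha=1$, with $M=\mu=1$.

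Let $N\sim\mathrm{Bin}(2m,1/2)$ count the workers of quality $1$. With budget $B$, the pricing $p_\alpha$ earns $\E\min\{N,m\}$. Offering $p_\alpha$ to the first half and the flat price $1$ to the second half earns an additional $\frac12\E(m-N)_+$, which is $\Omega(\sqrt m)$ by the central limit theorem. The claim follows because $U^\star\le m$. \ep

\paragraph{Proof of Proposition~\ref{prop:false}}
For $j=1,\dots,m$, take $2^{m-j}$ workers of quality $1$ and cost $j$. Let $B$ be their total cost, $\sum_{j=1}^m j2^{m-j}=2n-m$. Offering each worker her cost hires everyone, so $U^\star=n$.

A common pricing pays the same amount $q=p(1)$ to every worker it hires. Let $j=\lceil4\gamma\rceil\le m$. If $q\ge j$, the budget $\gamma B$ pays for at most $\gamma B/j\le n/2$ workers. If $q<j$, the $2^{m-j}\ge2^{-j}n$ workers of cost $j$ all decline. In both cases the utility is at most $(1-2^{-j})n$. \ep

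\end{document}
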